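# A Short Proof of the Stability Theorem for Pure Infection and Immunization Dynamics with Symmetric Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the stability theorem of Rota Bulò, Bomze and Pelillo: for a symmetric payoff matrix, the asymptotically stable states of the infection and immunization dynamics with pure strategy selection are exactly the evolutionarily stable strategies. The selection rule is understood never to suppress a strategy that is already extinct. This restriction is missing from the original formula, and we show that the theorem is false without it. The proof needs no result on accumulation points, no concavity and no step-size estimate, and it treats interior, boundary and degenerate equilibria alike.

## 1 Introduction

Dominant sets [1] formalize the idea of a cluster in an edge-weighted graph. Their characteristic vectors are evolutionarily stable strategies (ESS's) of the game whose payoffs are the edge weights [2], so game dynamics can be used to look for them. For this purpose Rota Bulò, Bomze and Pelillo [3] proposed the *infection and immunization dynamics* (InImDyn). Their main result [3, Theorem 4] is that, with symmetric payoffs and pure strategy selection, a state is asymptotically stable if and only if it is an ESS.

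Most of the work in their proof is delegated to a result from [4], namely that every accumulation point of a trajectory is a Nash equilibrium. Convergence is delicate here: the arguments for it in [5] contained a gap, which was closed in [6]. The dynamics also coincides with the away-step Frank–Wolfe method [7], whose behavior on nonconvex problems is studied in [8–11]. Closest to our subject are a rate for the smallest Frank–Wolfe gap [9, Theorem 5.1] and a local convergence result under a concavity assumption [10, Lemma 4.2].

In this paper we prove the theorem directly from the definitions, by comparing two facts. First, the payoff advantage that drives the dynamics cannot stay bounded away from zero, for otherwise every late step would eliminate a strategy. Second, this advantage is at least the one that an ESS has over the current population, which is positive nearby. A trajectory trapped near an ESS must therefore enter every smaller trap around it. Throughout, only strategies present in the population may be suppressed; Section 5 shows that this restriction is necessary.

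The underlying ideas have earlier sources. The payoff inequality of Proposition 1 is the computation behind [3, Theorem 3]. The local superiority of an ESS (Proposition 3) is due to Hofbauer, Schuster and Sigmund [12]; see also [13]. That support-reducing steps cannot go on forever is a standard observation for away-step methods [14, 15, 9]. Trapping a trajectory by a level set is Lyapunov's classical device, also used for such methods in [9, 10]. Our contribution is the short route through these ideas, and we prove everything that it uses.

## 2 Basics of Games and Evolutionary Stability

Throughout, $A$ is a real **symmetric** $n\times n$ matrix, $\Delta$ is the standard simplex in $\mathbb R^n$ with vertices $\mathbf e^1,\dots,\mathbf e^n$, and $\|\cdot\|$ is the Euclidean norm. The *support* of $\mathbf x\in\Delta$ is $\sigma(\mathbf x)=\{i:x_i>0\}$. Neighborhoods are taken relative to $\Delta$. For $\mathbf u,\mathbf v\in\mathbb R^n$ we write $\pi(\mathbf u|\mathbf v)=\mathbf u^\top A\mathbf v$ and $\pi(\mathbf u)=\pi(\mathbf u|\mathbf u)$.

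A state $\mathbf x\in\Delta$ is a *Nash equilibrium* if $\pi(\mathbf y-\mathbf x|\mathbf x)\le0$ for all $\mathbf y\in\Delta$. It is an *ESS* if, in addition, equality for some $\mathbf y\ne\mathbf x$ implies $\pi(\mathbf y-\mathbf x|\mathbf y)<0$. Since $\pi(\mathbf y-\mathbf x|\mathbf y)=\pi(\mathbf y-\mathbf x|\mathbf x)+\pi(\mathbf y-\mathbf x)$, being an ESS means that for every $\mathbf y\in\Delta\setminus\{\mathbf x\}$,

$$\pi(\mathbf y-\mathbf x|\mathbf x)\le 0,\quad\text{and}\quad \pi(\mathbf y-\mathbf x)<0\ \text{ in case of equality.}\tag{1}$$

The *score* of $\mathbf y$ against $\mathbf x$ at the share $\varepsilon$ is

$$h_{\mathbf x}(\mathbf y,\varepsilon)=\pi\big(\mathbf y-\mathbf x\,\big|\,\mathbf x+\varepsilon(\mathbf y-\mathbf x)\big)=\pi(\mathbf y-\mathbf x|\mathbf x)+\varepsilon\,\pi(\mathbf y-\mathbf x).$$

The symmetry of $A$ enters only through the expansion

$$\pi\big(\mathbf x+\varepsilon(\mathbf y-\mathbf x)\big)-\pi(\mathbf x)=\varepsilon\,\big[\pi(\mathbf y-\mathbf x|\mathbf x)+h_{\mathbf x}(\mathbf y,\varepsilon)\big].\tag{2}$$

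## 3 The Dynamics and Its Selection Function

We recall the construction of [3]. A strategy $\mathbf y\in\Delta$ is *infective* for the population $\mathbf z\in\Delta$ if $\pi(\mathbf y-\mathbf z|\mathbf z)>0$. It then spreads until its score vanishes or it has replaced the population. The resulting state is

$$\mathbf z^+=\mathbf z+\delta(\mathbf y-\mathbf z),\qquad \delta=\inf\big(\{\varepsilon\in(0,1):h_{\mathbf z}(\mathbf y,\varepsilon)\le0\}\cup\{1\}\big).$$

The score is continuous in $\varepsilon$ and positive at $0$, so

$$\delta>0,\qquad h_{\mathbf z}(\mathbf y,\cdot)\ge0\ \text{ on }[0,\delta],\qquad h_{\mathbf z}(\mathbf y,\delta)>0\ \Rightarrow\ \delta=1.\tag{3}$$

To choose $\mathbf y$, put $r_i(\mathbf z)=\pi(\mathbf e^i-\mathbf z|\mathbf z)$ and call $i$ *eligible* if $r_i(\mathbf z)>0$ or $z_i>0$. Let

$$R(\mathbf z)=\max\{|r_i(\mathbf z)|: i\text{ eligible}\}.$$

If $R(\mathbf z)=0$, the population stays put: $\mathbf z^+=\mathbf z$. Otherwise the selection function $\mathcal S_{Pure}$ takes an eligible $i$ attaining the maximum, with ties broken by any rule, and returns

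$$\mathbf y=\mathbf z+\lambda(\mathbf e^i-\mathbf z),\qquad
\lambda=\begin{cases}1&\text{if } r_i(\mathbf z)>0,\\ z_i/(z_i-1)&\text{if } r_i(\mathbf z)<0.\end{cases}$$

In the first case $\mathbf y=\mathbf e^i$. In the second case $0<z_i<1$, because $i$ is eligible and $r_i(\mathbf e^i)=0$. Then $\mathbf y=(\mathbf z-z_i\mathbf e^i)/(1-z_i)$ is the *co-strategy* of $\mathbf e^i$, whose support is $\sigma(\mathbf z)\setminus\{i\}$. In both cases $\lambda$ has the sign of $r_i(\mathbf z)$, so $\pi(\mathbf y-\mathbf z|\mathbf z)=|\lambda|R(\mathbf z)>0$ and $\mathbf y$ is infective.

Since $r_j(\mathbf z)\le R(\mathbf z)$ for every $j$, we also have

$$\pi(\mathbf x-\mathbf z|\mathbf z)=\sum_j x_j\,r_j(\mathbf z)\le R(\mathbf z)\qquad\text{for all }\mathbf x,\mathbf z\in\Delta.\tag{4}$$

A *trajectory* is a sequence in $\Delta$ with $\mathbf z^{(t+1)}=(\mathbf z^{(t)})^+$. As in [3], a state is *asymptotically stable* if it is a fixed point and is the limit of all trajectories that start in some neighborhood of it. It is *Lyapunov stable* if, for each of its neighborhoods, all trajectories that start close enough to it remain in that neighborhood.

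## 4 A Short Proof of the Stability Theorem

The first two propositions concern the dynamics and the third concerns the game.

**Proposition 1.** *The payoff $\pi$ is at least $\pi(\mathbf z)$ on the whole segment from $\mathbf z$ to $\mathbf z^+$. If $R(\mathbf z)>0$, then $\pi(\mathbf z^+)-\pi(\mathbf z)\ge\delta|\lambda|R(\mathbf z)>0$.*

*Proof.* We may assume $R(\mathbf z)>0$. For $0\le\varepsilon\le\delta$, (2) and (3) give

$$\pi\big(\mathbf z+\varepsilon(\mathbf y-\mathbf z)\big)-\pi(\mathbf z)\ge\varepsilon\,\pi(\mathbf y-\mathbf z|\mathbf z)=\varepsilon|\lambda|R(\mathbf z).\qquad\square$$

**Proposition 2.** *Along every trajectory, $\inf_t R(\mathbf z^{(t)})=0$.*

*Proof.* Suppose that $R(\mathbf z^{(t)})\ge c>0$ for all $t$. For the step from $\mathbf z=\mathbf z^{(t)}$, put $\tau_t=\delta|\lambda|$. By Proposition 1 this step raises the payoff by at least $c\tau_t$. The payoff is bounded, so $\tau_t\to0$. Since $\pi(\mathbf e^i-\mathbf z)$ is bounded too, for all large $t$ we have $\tau_t<1$ and

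$$h_{\mathbf z}(\mathbf y,\delta)=|\lambda|\,\big[R(\mathbf z)+\tau_t\,\pi(\mathbf e^i-\mathbf z)\big]>0 .$$

Then $\delta=1$ by (3), so $\mathbf z^+=\mathbf y$. Moreover $|\lambda|=\tau_t<1$, so $\mathbf y$ is a co-strategy. Thus the support shrinks strictly at every step from some time on, which is impossible. $\square$

**Proposition 3** (cf. [12, 13]). *If $\mathbf x$ is an ESS, there is $\rho_0>0$ such that every $\mathbf z\in\Delta$ with $0<\|\mathbf z-\mathbf x\|\le\rho_0$ satisfies $\pi(\mathbf x-\mathbf z|\mathbf z)>0$ and $\pi(\mathbf z)<\pi(\mathbf x)$.*

*Proof.* By (2) with $\varepsilon=1$ and (1), $\pi(\mathbf z)-\pi(\mathbf x)\le\pi(\mathbf z-\mathbf x|\mathbf z)$, so the first inequality implies the second.

Suppose that the first fails along a sequence $\mathbf z_k\to\mathbf x$ with $\mathbf z_k\ne\mathbf x$. Let $\eta=\min_{i\in\sigma(\mathbf x)}x_i$, and write $\mathbf z_k=\mathbf x+\varepsilon_k(\mathbf y_k-\mathbf x)$ with $\|\mathbf y_k-\mathbf x\|=\eta$ and $0<\varepsilon_k\to0$. Then $\mathbf y_k\in\Delta$: its coordinates sum to $1$, those in $\sigma(\mathbf x)$ are at least $x_i-\eta$, and the others are positive multiples of those of $\mathbf z_k$. By assumption,

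$$0\le\pi(\mathbf z_k-\mathbf x|\mathbf z_k)/\varepsilon_k=\pi(\mathbf y_k-\mathbf x|\mathbf x)+\varepsilon_k\,\pi(\mathbf y_k-\mathbf x).$$

The first summand is nonpositive, so $\pi(\mathbf y_k-\mathbf x)\ge0$. A limit point $\mathbf y$ of the $\mathbf y_k$ therefore satisfies $\mathbf y\neq\mathbf x$, $\pi(\mathbf y-\mathbf x|\mathbf x)\ge0$ and $\pi(\mathbf y-\mathbf x)\ge0$, contradicting (1). $\square$

**Theorem 1.** *Let $A$ be symmetric, and let $\mathcal S_{Pure}$ be as in Section 3, with any rule for breaking ties. A state $\mathbf x\in\Delta$ is asymptotically stable for InImDyn with $\mathcal S_{Pure}$ if and only if it is an ESS. In that case it is also Lyapunov stable.*

*Proof.* Let $\mathbf x$ be an ESS and take $\rho_0$ from Proposition 3. For $0<\rho\le\rho_0$, let $m_\rho$ be the maximum of $\pi$ on $\{\mathbf z\in\Delta:\|\mathbf z-\mathbf x\|=\rho\}$, or $-\infty$ if this set is empty. Then $m_\rho<\pi(\mathbf x)$, so

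$$U_\rho=\{\mathbf z\in\Delta:\ \|\mathbf z-\mathbf x\|<\rho,\ \ \pi(\mathbf z)>m_\rho\}$$

is an open neighborhood of $\mathbf x$. By Proposition 1, a step from $U_\rho$ follows a segment on which $\pi>m_\rho$. This segment cannot reach distance $\rho$ from $\mathbf x$, so it ends in $U_\rho$. Hence no trajectory leaves $U_\rho$. As $\rho$ can be arbitrarily small, $\mathbf x$ is fixed and Lyapunov stable.

Now take a trajectory starting in $U_{\rho_0}$, and let $0<\rho\le\rho_0$. If the trajectory never entered $U_\rho$, it would stay in the compact set $K=\{\mathbf z\in\Delta:\|\mathbf z-\mathbf x\|\le\rho_0\}\setminus U_\rho$, which does not contain $\mathbf x$. Then (4) and Proposition 3 would give

$$R(\mathbf z^{(t)})\ge\min_{\mathbf z\in K}\pi(\mathbf x-\mathbf z|\mathbf z)>0\qquad\text{for all }t,$$

contrary to Proposition 2. So the trajectory enters every $U_\rho$ and stays there, that is, it converges to $\mathbf x$.

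Conversely, let $\mathbf x$ be asymptotically stable. A trajectory from a nearby state $\mathbf z\ne\mathbf x$ converges to $\mathbf x$ and so is not constant. Hence $\pi(\mathbf z)<\pi(\mathbf x)$ by Proposition 1. For $\mathbf y\in\Delta\setminus\{\mathbf x\}$ and all small $\varepsilon>0$, (2) now yields

$$2\pi(\mathbf y-\mathbf x|\mathbf x)+\varepsilon\,\pi(\mathbf y-\mathbf x)<0,$$

which implies (1). $\square$

In particular, for symmetric affinities the characteristic vector of a dominant set, being an ESS [2], is asymptotically stable.

## 5 Examples and Comparisons

The proof is complete. This section explains the form of the statement and how the argument differs from earlier ones.

### 5.1 Extinct Strategies

The formula printed in [3, Section 5] maximizes $|r_i(\mathbf z)|$ over all $i$. Read literally, it makes the theorem false. Take

$$A=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad \mathbf x=(\tfrac12,\tfrac12,0)^\top .$$

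The state $\mathbf x$ is the unique maximizer of $\pi(\mathbf z)=2z_1z_2$ on $\Delta$, so it is an ESS by the last step of the proof above. At $\mathbf z=(\frac12+s,\frac12-s,0)^\top$ we have

$$(r_1,r_2,r_3)=(-s+2s^2,\ s+2s^2,\ -\tfrac12+2s^2).$$

For small $s\ne0$ the unrestricted rule picks $i=3$. Since $z_3=0$, the co-strategy is $\mathbf z$ itself. Thus there are other fixed points arbitrarily close to $\mathbf x$, and $\mathbf x$ is not asymptotically stable.

Eligibility excludes only choices that leave the population unchanged, and it is evidently the intended reading. The introduction of [3] exempts extinct strategies from suppression, and [3, Proposition 2] asserts that the selected strategy is infective whenever some strategy is. The restriction is explicit in later descriptions of the algorithm, such as [16, Eq. (6)] and [7].

### 5.2 Earlier Proofs

The proof in [3] invokes four facts: all accumulation points are Nash equilibria, the ESS's are the strict local maximizers of $\pi$, an ESS is an isolated Nash equilibrium, and $\pi$ is strictly concave near an ESS. Here the first is replaced by Proposition 2, which only asks for $R$ to be small at some times. The second is obtained along the way, and the last two are not used.

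The concavity claim in fact fails in general. For

$$A=\begin{pmatrix}0&0&0\\0&-1&-2\\0&-2&-1\end{pmatrix}$$

the vertex $\mathbf e^1$ is the unique maximizer of $\pi(\mathbf z)=-(z_2^2+4z_2z_3+z_3^2)$ on $\Delta$, hence an ESS. But $\pi(\mathbf e^2-\mathbf e^3)=2>0$, so $\pi$ is concave on no neighborhood of $\mathbf e^1$.

The local convergence result [10, Lemma 4.2] first shows, through a recursively chosen family of radii, that the iterates reach the face spanned by the best replies to the equilibrium. It then combines strict concavity on that face with the stationarity of all limit points. It does not cover the example above, where this face is all of $\Delta$. Our proof never has to identify a face.

A quantitative counterpart of Proposition 2 is [9, Theorem 5.1]. It rests on a lower bound for the step size and a sufficient-progress condition, distinguishes three kinds of steps, and counts the steps of each kind. The analysis in [11] uses an angle condition and a Kurdyka–Łojasiewicz inequality. These results apply to general smooth objectives and give rates, which ours does not. For the stability theorem, the single observation $\tau_t\to0$ takes the place of their estimates.

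Our account of [4–6] relies on the use of [4] in [3] and on the abstracts of [5, 6]. We have not compared the proofs in those three works line by line with ours.

## 6 From Greedy to Approximate Selection

The maximality of $|r_i(\mathbf z)|$ was used only to obtain (4), so the argument covers other selection functions as well. Let $A$ be symmetric and fix $\gamma\in(0,1]$. Consider a rule that stays put at Nash equilibria, and elsewhere performs the step of Section 3 with some eligible $i$ satisfying

$$|r_i(\mathbf z)|\ge\gamma\max_j r_j(\mathbf z).$$

Redefine $R(\mathbf z)$ as $|r_i(\mathbf z)|$ for the chosen index, and as $0$ at Nash equilibria. Propositions 1 and 2 are unchanged, and (4) becomes $\gamma\,\pi(\mathbf x-\mathbf z|\mathbf z)\le R(\mathbf z)$. Theorem 1 follows for every such rule by the same proof. One example is the rule that always infects with a pure best reply and never uses a co-strategy.
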